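# Optimal Krylov Truncation Without Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Schäfer showed that the variance-optimal unbiased truncation of a Krylov solver can be computed on the fly if every iteration gains less than the previous one. We remove this hypothesis. Using a look-ahead of random length, our algorithm returns exactly the optimal estimator on every system. It applies to minimal residual methods, and to conjugate gradients (CG) given a lower bound on the spectrum. On each system, its iteration count is stochastically smallest among all online algorithms with this guarantee. We bound the expected look-ahead sharply for minimal residual methods and up to a constant for CG. When variance and all iterations are charged to one objective, the best competitive ratio is exactly $\sqrt2$ for minimal residual methods and of order $\kappa^{1/3}$ for CG, where $\kappa$ bounds the condition number.

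## 1. Introduction

**The problem.** A Krylov solve inside an outer iteration is usually stopped well before convergence. The resulting error is systematic and does not average out over repeated solves. We seek an unbiased approximation of $A^{-1}b$ with the least variance for its average number of iterations.

**Randomized truncation estimators** stop at a random time and divide each update by the probability of reaching it. The best probabilities depend on the whole convergence curve, most of which a truncated run never sees.

**Existing methods.** The solvers in [4, 13] fix the truncation distribution in advance. Luo and Schäfer [8] adapt it to the run. Their main result [8, Theorem 2.3] states that their Adaptively Subsampled (AS) estimator is optimal under *diminishing returns*, meaning that the successive reductions of the squared error strictly decrease. It needs one look-ahead iteration. The hypothesis generally fails for Krylov methods, and they show that no fixed look-ahead then determines the optimal distribution [8, Theorem 2.4]. Their estimator for this case is unbiased, but comes with no bound on its distance from the optimum.

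When the whole curve is known, the optimization is well understood. Rhee and Glynn [14] solve it by dynamic programming, Cui, Lee, Zhu and Zhu [3] by merging adjacent blocks, and Kahalé [6] by a convex hull. Zheng, Pan and Wang [15] identify the initial part of the optimum from finitely many terms, assuming eventually geometric decay. Cohen [2] uses lower hulls in a competitive analysis of unbiased estimators for a fixed sampling scheme.

**Our approach: Certified Subsampling (CS).** We draw the randomness first, which turns optimal truncation into a deterministic stopping problem. We iterate until an error bound certifies the solution of that problem, and then step back to it. The certificate is the residual for minimal residual methods and the Gauss–Radau bound for CG. The stopping test is a relative of the break-even rule for ski rental [7]. Adaptive delays are also used in CG error estimation [11].

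**Summary of contributions.** Let the optimal estimator have survival probabilities $Q_j^*$, and put
$$C^*=\sum_j Q_j^*,\qquad D=\sum_jQ_j^*(1-Q_j^*).$$
We make no assumption on the convergence curve.

1. CS returns exactly the optimal estimator. No online algorithm that always does so uses fewer iterations on any system (Theorem 2.7).
2. Its expected look-ahead is at most $D$ for minimal residual methods and $2\kappa^{1/4}\sqrt D$ for CG. Here $D\le C^*$, and $D\le\sqrt\kappa$ for positive definite systems (Theorem 2.8). The first look-ahead bound is sharp, and the second is sharp up to a constant (Section 3).
3. The optimal competitive ratios are $\sqrt2$ and $\Theta(\kappa^{1/3})$, respectively (Theorems 2.9, 3.1 and 3.3).

Like AS, the estimator traces the optimal trade-off through one parameter and does not take $C^*$ as an input. All statements assume exact arithmetic.

## 2. Our Method

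### 2.1. Suitable Krylov subspace methods

We work over the reals and shift the initial guess to zero. Let $b\neq0$, $x^*=A^{-1}b$ and $\mathcal K_j=\operatorname{span}\{b,\dots,A^{j-1}b\}$. We consider two settings.

- **CG.** The admissible matrices are the symmetric $A\succeq\mu I$, where $\mu>0$ is known. Put $|v|^2=v^TAv$ and $\kappa=\|A\|_2/\mu$.
- **Minimal residual (MR).** The admissible matrices are either all nonsingular matrices (GMRES) or all symmetric positive definite ones (conjugate residual). Put $|v|=\|Av\|_2$.

In both settings the iterate $x_j$ is the projection of $x^*$ onto $\mathcal K_j$ in the inner product $\langle\cdot,\cdot\rangle$ of $|\cdot|$. Write $r_j=b-Ax_j$. The method terminates at the first index $N$ for which $\mathcal K_N$ is invariant. The update $\Delta_j=x_{j+1}-x_j$ is orthogonal to $\mathcal K_j$. Hence the *gains* $a_j=|\Delta_j|^2$ satisfy
$$E_j:=|x^*-x_j|^2=\sum_{k=j}^{N-1}a_k ,$$
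with $a_j=E_j=0$ for $j\ge N$. In [8] the gains are written $\alpha_j^2\|q_j\|^2$.

After $j$ iterations, one knows the restriction of $A$ to $\mathcal K_j$. It determines $\mathcal K_{j+1}$, the iterates $x_0,\dots,x_j$ and the gains $a_0,\dots,a_{j-1}$. The following lemma describes the largest remaining error compatible with these data.

**Lemma 2.1.** *There are numbers $R_j$, equal to zero for $j\ge N$, such that for $j<N$:*

*(a) $R_j$ is determined by $b$ and the restriction of $A$ to $\mathcal K_j$;*

*(b) $a_j+R_{j+1}\le R_j$, and consequently $E_j\le R_j$;*

*(c) some admissible $A^{(j)}$ agrees with $A$ on $\mathcal K_j$, terminates after $j+1$ iterations, and has gains $a_0,\dots,a_{j-1},R_j$.*

#### 2.1.1. Conjugate Gradient

*Proof of Lemma 2.1 for CG.* Let $B=A-\mu I$, and let $\Pi_j$ be the Euclidean orthogonal projector onto $B^{1/2}\mathcal K_j$. For $j\le N$ define the shifted Nyström approximation and the bound
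$$A^{(j)}=\mu I+B^{1/2}\Pi_jB^{1/2},\qquad R_j=b^T(A^{(j)})^{-1}b-\sum_{k<j}a_k .$$
If the columns of $W$ span $\mathcal K_j$, then $A^{(j)}=\mu I+BW(W^TBW)^+(BW)^T$. This proves (a).

The matrix $A^{(j)}$ is admissible and agrees with $A$ on $\mathcal K_j$. In particular $R_N=0$. Since $A^{(j)}\preceq A^{(j+1)}$, we obtain (b).

Finally, the range of $A^{(j)}-\mu I$ lies in $B\mathcal K_j\subseteq\mathcal K_{j+1}$, so $\mathcal K_{j+1}$ is invariant under $A^{(j)}$. The $j+1$ gains of $A^{(j)}$ sum to $b^T(A^{(j)})^{-1}b$, which gives (c). ∎

For $j<N$, the restriction of $A^{(j)}$ to $\mathcal K_{j+1}$ is the Lanczos matrix with its last diagonal entry changed to make $\mu$ an eigenvalue. Thus $R_j$ is the classical Gauss–Radau bound. It is computed by the recurrence of Meurant and Tichý ([9]; see [11, (12)]):
$$R_0=\frac{\|b\|_2^2}{\mu},\qquad \frac1{R_{j+1}}=\frac{\mu}{\|r_{j+1}\|_2^2}+\frac1{R_j-a_j}\quad(j+1<N).\tag{2.1}$$

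The next estimate combines the simple upper bound of [10] with a classical residual polynomial; see [12].

**Lemma 2.2.** *For CG and all integers $s,t\ge0$, we have $R_{s+t}\le\kappa E_s/(2t+1)^2$.*

*Proof.* Assume $j=s+t<N$. Since $R_j$ is the squared CG error of $A^{(j)}$ at step $j$, every $y\in\mathcal K_j$ satisfies
$$R_j\le(b-Ay)^T(A^{(j)})^{-1}(b-Ay)\le\|b-Ay\|_2^2/\mu .$$
With $L=\|A\|_2$, define a polynomial $p$ of degree $t$ by
$$p(L\sin^2\phi)=\frac{\sin((2t+1)\phi)}{(2t+1)\sin\phi}.$$
Then $p(0)=1$, so $p(A)r_s=b-Ay$ for some $y\in\mathcal K_j$. Moreover $\zeta p(\zeta)^2\le L/(2t+1)^2$ on $[0,L]$. The claim follows from $E_s=r_s^TA^{-1}r_s$. ∎

#### 2.1.2. Minimal Residual

*Proof of Lemma 2.1 for MR.* Take $R_j=\|r_j\|_2^2=E_j$, so that (a) and (b) hold. For (c), it suffices to find an admissible matrix that agrees with $A$ on $\mathcal K_j$ and leaves $\mathcal K_{j+1}$ invariant.

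In the positive definite class take $PAP+I-P$, where $P$ is the Euclidean orthogonal projector onto $\mathcal K_{j+1}$. In the nonsingular class, extend the injection $A:\mathcal K_j\to\mathcal K_{j+1}$ to an automorphism of $\mathcal K_{j+1}$, and use the identity on a complement. ∎

### 2.2. The optimization problem

An *estimator* is a random pair $(T,X)$ with $T\in\{0,\dots,N\}$, $X\in\mathcal K_T$ and $\mathbb EX=x^*$. Its survival probabilities, cost and variance are
$$Q_j=\mathbb P(T>j),\qquad C=\mathbb ET=\sum_{j<N}Q_j,\qquad V=\mathbb E|X-x^*|^2 .$$

Given $1\ge Q_0\ge\dots\ge Q_{N-1}>0$, put $n_Q(u)=\#\{j:Q_j>u\}$. The *Russian roulette estimator* draws $u$ uniformly from $(0,1)$ and sets $T=n_Q(u)$ and $X=\sum_{j<T}\Delta_j/Q_j$. In terms of survival probabilities, problem (2.8) of [8] reads
$$\min_Q\ \sum_{j<N}a_j\Big(\frac1{Q_j}-1\Big)\quad\text{subject to}\quad\sum_{j<N}Q_j=C.\tag{2.2}$$
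The restriction to Russian roulette loses nothing.

**Lemma 2.3.** *Every estimator has $Q_{N-1}>0$ and $V\ge\sum_ja_j(1/Q_j-1)$, with equality for Russian roulette. In particular,*
$$V\ge E_j(1/Q_j-1)\qquad(j<N).\tag{2.3}$$

*Proof.* We have $Q_{N-1}>0$ because $x^*\notin\mathcal K_{N-1}$. For $a_j>0$, the coefficient $\xi_j=\langle X,\Delta_j\rangle/a_j$ has mean one and vanishes when $T\le j$. By Cauchy–Schwarz, $\mathbb E\xi_j^2\ge1/Q_j$. Bessel's inequality gives $V\ge\sum_ja_j\mathbb E(\xi_j-1)^2$. Both steps are equalities for Russian roulette. Monotonicity of $Q$ gives (2.3). ∎

An *online algorithm* assigns an estimator to each admissible system so that $Q_j$ depends only on $b$ and the restriction of $A$ to $\mathcal K_j$. Every iteration it inspects is therefore counted in $T$. We say it has *free look-ahead $\ell$* if $Q_j$ may depend on the restriction to $\mathcal K_{j+\ell}$. The accounting in [8] corresponds to $\ell=1$. Unless stated otherwise, we take $\ell=0$.

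### 2.3. Solving the optimization problem

Let $\bar E$ be the greatest convex minorant of $E_0,\dots,E_N$. It is piecewise linear and agrees with $E$ at its corners and at both endpoints. Its decrements $\bar a_j=\bar E_j-\bar E_{j+1}$ are nonincreasing, and the last one is
$$\bar a_{N-1}=\min_{i<N}\frac{E_i}{N-i}>0.\tag{2.4}$$

For a *price* $\lambda>0$ set
$$Q_j^*=\min\{1,\sqrt{\bar a_j/\lambda}\},\qquad s_\lambda(u)=n_{Q^*}(u),\qquad D_\lambda=\sum_{j<N}Q_j^*(1-Q_j^*).$$
Let $X_\lambda^*(u)$ be the corresponding Russian roulette output, with cost $C_\lambda^*$ and variance $V_\lambda^*$. Put $\mathrm{OPT}_\lambda=V_\lambda^*+\lambda C_\lambda^*$. We omit the subscript when the price is $\lambda$.

The optimality of $Q^*$ is essentially known [3, 6, 14]. We prove it in the form that the algorithm needs.

**Lemma 2.4.** *(a) For $u\in(0,1)$, $s(u)$ is the smallest minimizer of $n\mapsto E_n+\lambda u^2n$ over $n\ge0$, and it is a corner or an endpoint of $\bar E$.*

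*(b) Every estimator satisfies $V+\lambda C\ge\mathrm{OPT}$. For each $C\in(0,N]$ there is a price at which $Q^*$ solves (2.2).*

*(c) We have $V^*=\lambda D$ and $D\le C^*\le\sqrt{NE_0/\lambda}$.*

*Proof.* The index $s(u)=\#\{j:\bar a_j>\lambda u^2\}$ is a corner or an endpoint, and it is the smallest minimizer of $\bar E_n+\lambda u^2n$. Since $\bar E\le E$ with equality at $s(u)$, (a) follows.

For any survival probabilities, $E_{n_Q(u)}=\sum_ja_j\mathbf 1\{Q_j\le u\}$. Therefore
$$\sum_jQ_j=\int_0^1n_Q(u)\,du,\qquad\sum_ja_j\Big(\frac1{Q_j}-1\Big)=\int_0^1\frac{E_{n_Q(u)}}{u^2}\,du.\tag{2.5}$$
Together with (a) and Lemma 2.3, this gives the inequality in (b). The cost $C_\lambda^*$ is continuous in $\lambda$, equals $N$ for small $\lambda$, and tends to zero as $\lambda\to\infty$. This proves the rest of (b).

In (2.5) for $Q^*$, we may replace $E$ by $\bar E$. Hence $V^*=\sum_j\bar a_j(1/Q_j^*-1)=\lambda D$. The inequality $D\le C^*$ is immediate. Cauchy–Schwarz and $\sum_j\bar a_j=E_0$ give the last bound. ∎

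Under diminishing returns $\bar a_j=a_j$, and $X^*$ is the AS estimator of [8].

### 2.4. Without diminishing returns

**Definition 2.5.** For $j<N$ let
$$g_j=\min_{0\le i\le j}\frac{a_i+\dots+a_{j-1}+R_j}{j+1-i},\qquad G_j=G_j(\lambda)=\min\{1,\sqrt{g_j/\lambda}\}.$$
The *CS estimator* at price $\lambda$ is computed as follows.

1. Draw $u$ uniformly from $(0,1)$.
2. For $j=0,1,\dots$, perform iteration $j$ as long as $r_j\ne0$ and $g_j>\lambda u^2$. Let $T$ be the number of iterations performed.
3. With $S_n=\sum_{k<n}a_k$, let $s$ be the smallest maximizer of $S_n-\lambda u^2n$ over $0\le n\le T$.
4. Let $\hat a_0,\dots,\hat a_{s-1}$ be the increments of the least concave majorant of $S_0,\dots,S_s$. Return
$$\sum_{j<s}\frac{\Delta_j}{\min\{1,\sqrt{\hat a_j/\lambda}\}}.$$

Computing $g_j$ takes $O(j)$ scalar operations and no further products with $A$. The next lemma uses only Lemma 2.1(b) and the vanishing of $R_j$ for $j\ge N$.

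**Lemma 2.6.** *(a) The sequence $g_j$ is nonincreasing and $g_j\ge\bar a_j$. Hence $T=n_G(u)$ and $G_j\ge Q_j^*$.*

*(b) Let $\lambda'>0$ and $\gamma\ge1$, and let $t\ge0$ be an integer. If $R_{s+t}/\lambda'\le\gamma^2E_s/\lambda$ for all $s\ge0$, then*
$$\sum_jG_j(\lambda')\le t+C^*_\lambda+(2\gamma-1)D_\lambda .$$

*Proof.* For fixed $i$, the numerator in the definition of $g_j$ is nonincreasing in $j$ and lies between $E_i$ and $R_i$. Also $E_i\ge\bar E_i\ge(j+1-i)\bar a_j$. These facts give (a).

For (b), let $n=n_{G(\lambda')}(u)$. If $n>i$, then $\lambda'u^2<g_{n-1}\le R_i/(n-i)$. Thus
$$n\le i+\frac{R_i}{\lambda'u^2}\qquad\text{for every }i\ge0 .$$
Put $\nu=\lambda/\gamma^2$ and choose $i=s_\nu(u)+t$. The hypothesis gives $n\le t+s_\nu(u)+E_{s_\nu(u)}/(\nu u^2)$. Integrating with (2.5) and Lemma 2.4(c),
$$\sum_jG_j(\lambda')\le t+C_\nu^*+D_\nu=t+\sum_j\psi(\min\{1,\gamma Q_j^*\}),\qquad\psi(q)=2q-q^2 .$$
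It remains to check that $\psi(\min\{1,\gamma q\})\le q+(2\gamma-1)q(1-q)$ on $[0,1]$. If $\gamma q\le1$, this follows from $\gamma^2\ge2\gamma-1$. Otherwise $(2\gamma-1)q\ge1$, so the right side is at least one. ∎

**Theorem 2.7.** *Let $\lambda>0$, in either setting.*

*(a) CS is an online algorithm, and on every admissible system it returns exactly $X^*_\lambda(u)$. In particular, for every $C\in(0,N]$ there is a price at which it returns the minimum-variance estimator of (2.2).*

*(b) Suppose the output of another online algorithm has the law of $X_\lambda^*$ on every admissible system. Then its iteration count $T'$ satisfies*
$$\mathbb P(T'>j)\ge\mathbb P(T>j)$$
*for every $j$ and on every admissible system.*

*Proof.* CS is online by Lemma 2.1(a). Lemma 2.6(a) gives $T\ge s(u)$. Since $S_n=E_0-E_n$, Lemma 2.4(a) shows that step 3 finds $s=s(u)$.

On $[0,s]$, the function $\bar E$ is a convex minorant of $E$ that agrees with $E$ at $0$, at $s$ and at every corner in between. It is therefore the greatest convex minorant of $E_0,\dots,E_s$. Hence $\hat a_j=\bar a_j$ for $j<s$, which proves (a).

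For (b), fix a system and $j<N$, and consider $A^{(j)}$ from Lemma 2.1(c). By (2.4), the last decrement of its convex minorant is exactly $g_j$. The optimal estimator for $A^{(j)}$ therefore includes the last update with probability $G_j$, and on that event it lies outside $\mathcal K_j$. The competing algorithm must then have $\mathbb P(T'>j)\ge G_j$ on $A^{(j)}$. Since $A^{(j)}$ and $A$ agree on $\mathcal K_j$, the same inequality holds on $A$. Finally, $G_j=\mathbb P(T>j)$. ∎

This does not contradict [8, Theorem 2.4], because the look-ahead $T-s$ is not fixed in advance. We now bound its mean.

**Theorem 2.8.** *On every admissible system, the total iteration count of CS satisfies*
$$\mathbb ET\le C^*+D\quad\text{for MR},\qquad\mathbb ET\le C^*+2\kappa^{1/4}\sqrt D\quad\text{for CG}.$$
*In both settings, $D\le\sqrt\kappa$ whenever $A$ is symmetric positive definite with condition number at most $\kappa$.*

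*Proof.* For MR, apply Lemma 2.6(b) with $\lambda'=\lambda$, $t=0$ and $\gamma=1$.

Next we bound $D$. We may assume $\kappa>1$, since $\kappa=1$ follows by a limit. Let $\cosh\theta=(\kappa+1)/(\kappa-1)$ with $\theta>0$. The Chebyshev residual polynomial of degree $t\ge1$, applied from $x_s$, gives $E_{s+t}\le E_s/\cosh^2(t\theta)$ in either norm. At $s=s(u)$, Lemma 2.4(a) gives $E_s-E_{s+t}\le\lambda u^2t$. Thus $E_{s(u)}\le\lambda u^2t\coth^2(t\theta)$. By (2.5) and $\sinh(t\theta)\ge t\sinh\theta$,
$$D\le t\coth^2(t\theta)\le t+\frac{m^2}{t},\qquad m=\frac1{\sinh\theta}=\frac{\kappa-1}{2\sqrt\kappa}.$$
Choose $t\ge1$ with $t(t-1)\le m^2\le t(t+1)$. Then $|t-m^2/t|\le1$, so
$$D^2\le4m^2+1=\kappa-1+1/\kappa\le\kappa .$$

For CG put $y=\kappa^{1/4}\sqrt D$, so that $D\le y$. By Lemma 2.2, Lemma 2.6(b) applies with $\lambda'=\lambda$, $t=\lfloor y\rfloor$ and $\gamma=\max\{1,\sqrt\kappa/(2t+1)\}$. If $\gamma=1$, the excess over $C^*$ is at most $t+D\le2y$. Otherwise, with $w=t+\frac12$, it is at most
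$$t+\frac{y^2}{w}=2y-\frac12+\frac{(y-w)^2}{w}\le2y,$$
because $|y-w|\le\frac12\le w$. ∎

For positive definite systems the expected look-ahead is thus at most $2\sqrt\kappa$, however small the variance is made.

**The role of $\mu$.** Some spectral information is necessary for CG. By (2.1), each $R_j$ with $j<N$ tends to infinity as $\mu\to0$. Theorem 2.7(b) then forces an algorithm that is exact on all positive definite matrices to run to completion.

A crude $\mu$ costs little, however. Let $\kappa_A$ be the true condition number. Lemma 2.2 and the Chebyshev bound give $R_{s+t}\le4\kappa e^{-4t/\sqrt{\kappa_A}}E_s$. By Lemma 2.6(b), the expected look-ahead is at most $D+\lceil\frac14\sqrt{\kappa_A}\log(4\kappa)\rceil$. In Gaussian process regression, the noise variance is a valid $\mu$.

### 2.5. Generalized CS estimator

One can also keep the look-ahead updates. Russian roulette with probabilities $G_j$ performs the same iterations as CS and needs only one running sum. Its variance is at most $V^*$, since $G_j\ge Q_j^*$.

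Rescaling $G$ balances variance against total work. Call an algorithm *$\rho$-competitive* on a class of systems if $V+\lambda C\le\rho\,\mathrm{OPT}_\lambda$ throughout the class.

**Theorem 2.9.** *(a) For MR, Russian roulette with probabilities*
$$\tilde G_j=\begin{cases}1,&G_j=1,\\ G_j/\sqrt2,&G_j<1,\end{cases}$$
*is online and $\sqrt2$-competitive on all nonsingular systems.*

*(b) For CG on matrices with spectrum in a known interval $[\mu,\kappa\mu]$, there is an online algorithm with free look-ahead $\ell\ge0$ and competitive ratio at most $\frac32\big(1+\kappa/(2\ell+1)^2\big)^{1/3}$.*

*Proof.* (a) Let $k=\#\{j:Q_j^*=1\}$ and $n=\#\{j:G_j=1\}$, so that $n\ge k$. The index $k$ is a corner or an endpoint of $\bar E$. Hence $E_k=\sum_{j\ge k}\bar a_j$, and
$$F:=k+E_k/\lambda=\sum_j(Q_j^*)^2=C^*-D .$$
If $n>k$, then $\lambda\le g_{n-1}\le E_k/(n-k)$. In all cases $n\le F$ and $E_n\le\lambda F$. With $c=1/\sqrt2$,
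$$C=c\sum_jG_j+(1-c)n\le c(C^*+D)+(1-c)F,$$
$$V=\frac1c\sum_ja_j\Big(\frac1{G_j}-1\Big)+\Big(\frac1c-1\Big)E_n\le\frac{\lambda D}c+\Big(\frac1c-1\Big)\lambda F .$$
Adding gives $V+\lambda C\le\lambda(C^*/c+2cD)=\sqrt2\,\mathrm{OPT}$.

(b) Let $K=(1+\kappa/(2\ell+1)^2)^{1/3}$. Replace $R_j$ by $a_j+\dots+a_{j+\ell-1}+R_{j+\ell}$. The new sequence is available with look-ahead $\ell$ and still satisfies Lemma 2.1(b). By Lemma 2.2 it is at most $K^3E_j$.

Use Russian roulette with the resulting probabilities $G_j(K\lambda)$. Lemmas 2.6(a) and 2.4 give
$$V\le V^*_{K\lambda}\le\tfrac12\mathrm{OPT}_{K\lambda}\le\tfrac K2\,\mathrm{OPT}_\lambda .$$
Lemma 2.6(b) with $\lambda'=K\lambda$, $t=0$ and $\gamma=K$ gives $C\le C^*+(2K-1)D\le K(C^*+D)$. Thus $\lambda C\le K\,\mathrm{OPT}_\lambda$. ∎

## 3. Sharpness Results

Our examples are variants of the standard tridiagonal hard instances for first-order methods; see [1, Section 3.5]. Define the symmetric $n\times n$ matrix $J_n$ by
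$$x^TJ_nx=\sum_{i<n}(x_i-x_{i+1})^2+x_n^2 .$$
It satisfies $0\prec J_n\preceq4I$, $J_n\mathbf 1=e_n$ and $J_n^{-1}e_1=(n,n-1,\dots,1)^T$. It is also the leading block of $J_M$ for $M\ge n$.

### 3.1. Minimal Residual

We use nearly stagnating residuals, in the spirit of [5].

**Theorem 3.1.** *Fix $\lambda>0$ and consider MR on symmetric positive definite systems.*

*(a) For every $q\in(0,1)$ there is a sequence of systems with $Q_j^*\equiv q$ along which CS satisfies $(\mathbb ET-C^*)/D\to1$.*

*(b) No online algorithm with a fixed free look-ahead has competitive ratio below $\sqrt2$.*

*Proof.* Fix $M\ge2$ and let $\delta=1-1/M$. Choose $z\in\mathbb R^M$ with positive entries, $z_1=1$ and $\|z\|_2^2=1/\delta$. For $n\le M$ put
$$Z_n=\operatorname{diag}(z_1,\dots,z_n),\qquad A_n=Z_n^{-1}J_nZ_n^{-1}\oplus I_{M-n},\qquad b=\beta e_1 .$$
For $A_n$ we have $N=n$ and $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$ for $j\le n$. The matrices $A_n$ and $A_M$ agree on $\mathcal K_{n-1}$. Since $z^TA_ne_i=0$ for $i<n$, we have $z^Tr_j=\beta$ for $j<n$. Therefore
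$$\delta\beta^2\le E_j\le\beta^2\qquad(j<n).\tag{3.1}$$

(a) Take $A_M$ and $\beta^2=\lambda q^2M$. By (3.1), $\bar E$ is the chord from $(0,\beta^2)$ to $(M,0)$. So $Q_j^*=q$, $C^*=qM$ and $D=q(1-q)M$. Also $g_j\ge\delta\beta^2/(j+1)$. As $M\to\infty$,
$$\frac{\mathbb ET}M\ge\frac1M\sum_{k=1}^M\min\{1,q\sqrt{\delta M/k}\}\longrightarrow\int_0^1\min\{1,q/\sqrt x\}\,dx=2q-q^2 .$$
This matches the upper bound of Theorem 2.8.

(b) Take $\beta^2=\lambda$, and suppose the algorithm is $\rho$-competitive with look-ahead $\ell$. Let $q_k$ be its value of $Q_{k-1}$ on $A_M$, and let $m=M-\ell$. For $1\le k\le m$, its first $k$ survival probabilities on $A_{k+\ell}$ are also $q_1,\dots,q_k$. On that system, Lemma 2.4(c) gives $\mathrm{OPT}\le2\lambda\sqrt{k+\ell}$. By (2.3) and (3.1),
$$\sum_{i\le k}q_i+\delta\Big(\frac1{q_k}-1\Big)\le2\rho\sqrt{k+\ell}.$$

Multiply by $k^{-3/2}$ and sum over $k\le m$. The right side becomes at most $2\rho(\log m+1+3\sqrt\ell)$. Since $\sum_{k=i}^mk^{-3/2}\ge2i^{-1/2}(1-\sqrt{i/m})$, the left side becomes at least
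$$\sum_{k\le m}\Big(\frac{2q_k(1-\sqrt{k/m})}{k^{1/2}}+\frac{\delta}{q_kk^{3/2}}\Big)-3\ \ge\ 2\sqrt{2\delta}\sum_{k\le m}\frac{1-\sqrt{k/m}}k-3 .$$
Here we used the arithmetic–geometric mean inequality and $\sqrt x\ge x$ on $[0,1]$. The last sum is at least $\log m-2$. Dividing by $2\log m$ and letting $M\to\infty$ gives $\rho\ge\sqrt2$. ∎

By Theorem 2.7(b), the lower bound in (a) applies to every online algorithm that always returns the optimal estimator.

### 3.2. Conjugate Gradient

Here all matrices have spectrum in $[\mu,\kappa\mu]$ with $\kappa>1$, and the algorithm may know both endpoints.

**Lemma 3.2.** *Let $K\ge1$ and $h=\sqrt{(\kappa-1)/(8K)}$. Suppose an online algorithm with free look-ahead $\ell$ always has $V\le K\,\mathrm{OPT}_\lambda$. Then for every integer $n$ with $2\ell<n\le h$, there is a system on which $C^*\le n^2/h$ and the algorithm has cost $C\ge n/4$.*

*Proof.* Let
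$$A=\mu\Big(I+\frac{\kappa-1}4J_n\Big),\qquad A'=\mu\Big(I+\frac{\kappa-1}4(J_n-e_ne_n^T)\Big),\qquad b=n\sqrt{2K\lambda\mu}\;e_1 .$$
Both matrices have spectrum in $[\mu,\kappa\mu]$ and terminate after $n$ iterations. They agree on $\mathcal K_{n-1}$. Using $e_1^TJ_n^{-1}e_1=n$ and $A'\mathbf 1=\mu\mathbf 1$, we obtain
$$E_0=b^TA^{-1}b\le\frac{\lambda n^3}{h^2}\le K\lambda n,\qquad E_0'=b^T(A')^{-1}b\ge2K\lambda n .$$
Lemma 2.4(c) gives $C^*\le n^2/h$ for $A$.

The first $n-1$ gains of the two systems coincide. Hence $E_j'\ge E_0'-E_0\ge K\lambda n$ for all $j<n$. Running to completion shows that $\mathrm{OPT}\le\lambda n$ on $A'$, so the algorithm has $V\le K\lambda n$ there. By (2.3), all its survival probabilities on $A'$ are at least $1/2$. The first $n-\ell$ of them are the same on $A$, so $C\ge(n-\ell)/2\ge n/4$ on $A$. ∎

**Theorem 3.3.** *(a) Let $h=\sqrt{(\kappa-1)/8}$ and $1/h\le d\le h/64$. Every online algorithm that always achieves $V\le V^*_\lambda$ has*
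$$C-C^*\ge\frac1{16}\Big(\frac{\kappa-1}8\Big)^{1/4}\sqrt d$$
*on some system with $D\le d$.*

*(b) Every $\rho$-competitive online algorithm with free look-ahead $\ell$ has*
$$\rho\ge\max\Big\{1,\ \frac18\Big(\frac{\kappa-1}{(2\ell+1)^2}\Big)^{1/3}\Big\}.$$

*Proof.* (a) Apply Lemma 3.2 with $K=1$, $\ell=0$ and $n=\lfloor\sqrt{hd}\rfloor$. Then $1\le n\le h/8$, so $D\le C^*\le\min\{d,n/8\}$. Therefore $C-C^*\ge n/8\ge\sqrt{hd}/16$.

(b) Lemma 2.4(b) gives $\rho\ge1$. Put $K=\rho$, $h=\sqrt{(\kappa-1)/(8\rho)}$ and $n=2\ell+1$. If $n\le h$, Lemma 3.2 gives a system with
$$n/4\le C\le\rho\,\mathrm{OPT}/\lambda\le2\rho n^2/h .$$
Thus $h\le8\rho n$, and this also holds trivially if $n>h$. Squaring gives $\kappa-1\le512\rho^3n^2$. ∎

These bounds match Theorems 2.8 and 2.9(b) up to absolute constants. The large ratio in (b) is confined to small budgets. Indeed, $\mathrm{OPT}\ge2\lambda\sqrt{C^*D}$, so by Theorem 2.8 Russian roulette with probabilities $G_j$ has ratio at most $1+\kappa^{1/4}/\sqrt{C^*}$ on each system.

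## 4. Conclusions

The variance-optimal unbiased Krylov estimator can be computed on the fly without diminishing returns. A certified look-ahead recovers it exactly, and no online algorithm with the same guarantee is faster on any system. The expected look-ahead is controlled by the spread $D$ of the optimal truncation index and, for CG, by $\kappa$. We have not determined the sharp constants for CG, analyzed finite precision, or tested the method numerically.
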